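# Time Delay in Pendulum-Like Systems: Approximate Realization of Arbitrary Bifurcation Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pendulum-like systems $\ddot y+a\dot y+\tilde a\dot y(t-\tau)+h(y)=0$, in which the delay enters a single linear damping term. Scholl, Gröll and Hagenmeyer reported eight types of bifurcations for the swing equation, $h(y)=k_s\sin y-w$. We show how far this variety extends when the potential may be changed slightly. Suppose the system has an exponentially stable limit cycle that satisfies explicit shape and nondegeneracy conditions. Take any smooth one-parameter family of diffeomorphisms of any closed manifold. Then a uniformly small trigonometric polynomial can be added to the potential so that this family appears, up to an arbitrarily small $C^r$ error, as the return map on an attracting invariant manifold. The bifurcation parameter is the delay, which runs through a short interval. The added force need not be small. Suitable cycles exist for all $a,\tilde a>0$ and all delays below an explicit bound, which is infinite if $\tilde a\le a$. In this range, realization by solutions with bounded angle is possible in general if and only if $\tilde a>a$.

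> A narrow bump in the potential produces a short velocity pulse, and delayed damping returns an echo of it. If the echo arrives while the system passes a second bump, the energy changes by an amount that depends on the timing. Near a suitable stable limit cycle, this effect is enough to store numbers, move them and compute with them.

## I. Introduction

A generator on an infinite bus, a Josephson junction and a pendulum under constant torque obey the same second order equation. If part of the damping comes from a controller that reacts late, as in the demand response model of Schäfer et al. [1], it becomes

$$\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+k_s\sin y(t)=w,\tag{1}$$

with $a,\tilde a,\tau>0$. Scholl, Gröll and Hagenmeyer [2] derived the first Lyapunov coefficient for the class

$$\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+h(y(t))=0\tag{2}$$

with analytic $h$. For (1) they found recurring Hopf bifurcations and, numerically, torus bifurcations and period doublings. Their paper ends with a list of eight bifurcation types.

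The present paper asks how far this list can be extended within (2). The structure looks restrictive: there is one degree of freedom, the nonlinear force is conservative and delay-free, and the only delayed term is linear. Nevertheless, every $C^r$-robust bifurcation scenario of diffeomorphisms of a closed manifold occurs on an attracting manifold as the delay increases (Theorem III.1). It suffices to start from a suitable stable limit cycle and to change the potential by a uniformly small amount. The cycles born at the first Hopf point in [2] are suitable. On the cylinder, both $\tilde a$ and $\tau$ may be arbitrarily small.

The closest earlier results are the realization theorems of Hale [3], Rybakowski [4], and Faria and Magalhães [5]; see also Choi and LeBlanc [6]. They work near equilibria, let the nonlinearity depend on delayed values, and use more delays as the dimension grows. For second order oscillators with delayed nonlinear feedback, LeBlanc [7] realized the three-dimensional nilpotent normal form. This route cannot give arbitrary dimension in (2), whose equilibria have at most four characteristic roots on the imaginary axis. Rigorous chaos results, such as the recent one for the Mackey–Glass equation [8], provide horseshoes but do not prescribe attractors or their bifurcations.

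Realization up to small errors follows Poláčik [9] and Turaev [10]. The use of a delay line as a memory is familiar from delay-based computing [11], where the feedback is modulated externally. In (2), the modulation and the nonlinear feedback must both come from the potential.

Section II provides the limit cycles. Section III states the main theorem and gives the construction. A singular limit is justified in the Appendix.

### A. Notation and Preliminaries

A limit cycle is called *stable* if its Floquet multiplier $1$ is algebraically simple and all others lie inside the unit circle. We refer to [12] for Floquet and Hopf theory. Put

$$\tau_*=\frac{\arccos(-a/\tilde a)}{\sqrt{\tilde a^2-a^2}}\quad\text{if }\tilde a>a,\qquad \tau_*=\infty\quad\text{otherwise}.$$

For $\tau<\tau_*$, all roots of $z+a+\tilde ae^{-z\tau}$ have negative real part [13]. Periodic solutions of (2) with analytic $h$ are analytic [14].

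Maps between Banach spaces are said to *converge* if all derivatives converge uniformly on bounded sets. For polynomial maps of bounded degree, this follows from uniform convergence of the values on bounded sets. We also use the Landau–Kolmogorov inequality

$$\|D^jE\|\le C_k\big(\|E\|+\|E\|^{1-j/k}\|D^kE\|^{j/k}\big),\qquad j<k.\tag{3}$$

The suprema on the right are taken over a ball, and the one on the left over the concentric ball with radius smaller by one. The inequality follows by restriction to lines and polarization, so $C_k$ does not depend on the spaces.

## II. Basic Analysis

### A. State Space Description

Let $p=\dot y+ay+\tilde ay(t-\tau)$. To vary the delay in a fixed state space, we write it as $\lambda\tau$ and rescale time by $\lambda$. Then (2) reads

$$\dot y=\lambda\big(p-ay-\tilde ay(t-\tau)\big),\qquad \dot p=-\lambda h(y)\tag{4}$$

on $X=C([-\tau,0],\mathbb R)\times\mathbb R$ with the maximum norm $\|\cdot\|$. For $2\pi$-periodic $h$, the *cylinder* is obtained by identifying $(y,p)$ with $(y+2\pi,p+2\pi(a+\tilde a))$.

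A classical energy argument restricts the solutions with bounded angle.

**Proposition II.1 (Prevalent Undelayed Damping).** *Let $\tilde a\le a$. Every solution in the $\omega$-limit set of a bounded solution of (2) satisfies $\ddot y+h(y)=0$. If $\tilde a<a$, it is constant.*

*Proof.* The functional $\frac12\dot y^2+\int_0^yh+\frac{\tilde a}2\int_{t-\tau}^t\dot y^2$ has the derivative
$$-(a-\tilde a)\dot y(t)^2-\tfrac{\tilde a}2\big(\dot y(t)+\dot y(t-\tau)\big)^2 .$$
By LaSalle's principle, this vanishes on the $\omega$-limit set. ∎

### B. Admissible Limit Cycles

**Definition II.1 (Admissible Cycle).** Let $h_0$ be analytic and $2\pi$-periodic. A stable limit cycle $y_0$ of (2) with $h=h_0$, period $T$ and velocity $v=\dot y_0$ is *admissible* in either of two cases.

- *Rotation:* $v>0$, $y_0(t+T)=y_0(t)+2\pi$, and $2\tau\notin T\mathbb Z$.
- *Oscillation:* $y_0$ is $T$-periodic with range shorter than $2\pi$. The velocity has exactly two zeros per period, both simple, and at one of them, $t_*$,
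$$y_0(t_*+\tau)\ne y_0(t_*-\tau),\qquad 2\dot v(t_*)+\tilde av(t_*-\tau)\ne0.\tag{5}$$

In both cases $2\tau\notin T\mathbb Z$. Hence there is $v_0>0$ with

$$\max_{i=0,1,2}|v(t+i\tau)|\ge v_0\quad\text{for all }t.\tag{6}$$

**Proposition II.2 (Admissible Cycles of the Swing Equation).**

*(i) If $\tau<\tau_*$, $w>0$, $w\tau/(a+\tilde a)\notin\pi\mathbb Z$ and $k_s$ is small, then (1) has an admissible rotation.*

*(ii) Let $\tilde a>a$ and $0\le w<k_s$, with $w=0$ or $\tilde a\ne2a$. Suppose $y_e=\arcsin(w/k_s)$ undergoes a Hopf bifurcation with negative first Lyapunov coefficient, all other roots having negative real part. Then the small emerging cycles are admissible oscillations.*

*(iii) If $\tilde a>a$ and $\tau<\tau_*$, then (1) has an admissible oscillation for $w=0$ and suitable $k_s>0$.*

*Proof.* (i) For $k_s=0$, the rotation $y_0=wt/(a+\tilde a)$ has the multipliers $e^{zT}$ with $z(z+a+\tilde ae^{-z\tau})=0$. It is admissible and persists for small $k_s$.

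(ii) The small cycles are stable and $C^2$-close to a sinusoid after scaling, so only (5) must be checked. Let $\chi(z)=z^2+az+\tilde aze^{-z\tau}+h_0'(y_e)$, let $\pm i\omega$ be the critical roots, and put $\vartheta=\omega\tau$. Then
$$\cos\vartheta=-a/\tilde a,\qquad \tilde a\omega\sin\vartheta=\omega^2-h_0'(y_e).$$
The lowest nonlinear term of $h_0$ has degree $k=2$ if $w>0$ and $k=3$ if $w=0$. Comparing Fourier coefficients gives, in the phase variable $u$ and in $C^2$,
$$y_0=y_e+A\cos u+A^k(\gamma_0+\gamma_c\cos ku+\gamma_s\sin ku)+O(A^{k+1}),$$
where $\gamma_c-i\gamma_s$ is a nonzero real multiple of $1/\chi(ik\omega)$.

We have $\operatorname{Im}\chi(ik\omega)=k\omega\tilde a(\cos k\vartheta-\cos\vartheta)$. Since $-1<\cos\vartheta<0$, this vanishes only for $k=2$, $\tilde a=2a$. Thus $\gamma_s\ne0$. The maximum of $y_0$ lies at $u=k\gamma_sA^{k-1}+O(A^k)$, and there
$$y_0(t_*+\tau)-y_0(t_*-\tau)=2\gamma_sA^k(\sin k\vartheta-k\sin\vartheta)+o(A^k),$$
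$$2\dot v(t_*)+\tilde av(t_*-\tau)=-A\big(\omega^2+h_0'(y_e)\big)+o(A).$$
Both are nonzero for small $A$, because $|\sin k\vartheta|<k|\sin\vartheta|$.

(iii) Put $\omega=\arccos(-a/\tilde a)/\tau$ and $k_s=\omega^2-\omega\sqrt{\tilde a^2-a^2}>0$. By the formulas of Cooke and Grossman [15], recalled in [2], $\tau$ is the smallest delay with imaginary roots, and these are $\pm i\omega$. All other roots therefore have negative real part. Moreover, $\operatorname{Re}\chi'(i\omega)=-\tau(\omega^2-k_s)<0$, so the pair crosses transversally as $k_s$ varies. For $h_0''(y_e)=0$, the Lyapunov coefficient in the appendix of [2] has the sign of $-h_0'''(y_e)\operatorname{Re}(1/\chi'(i\omega))$. This is negative, so (ii) applies. ∎

For the parameters of [2] we have $\tilde a=2.5a$ and $\tau_*\approx34.6$. Part (ii) covers the cycles born at the supercritical Hopf point $\tau\approx1.93$.

## III. Bifurcation Analysis

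### A. Realization of Arbitrary Scenarios

**Theorem III.1 (Realization with the Delay as Parameter).** *Let $y_0$ be an admissible cycle for $h_0$ at the delay $\tau$. Let $M$ be a closed smooth manifold, $(f_\mu)_{\mu\in[0,1]}$ a smooth family of diffeomorphisms of $M$, $r\ge1$ an integer, and $\delta>0$.*

*Then there are $\varepsilon\in(0,\delta)$ and a trigonometric polynomial $V$ with $\max|V|<\delta$ such that the following holds for $h=h_0+V'$ and the delays $(1+\varepsilon\mu)\tau$, $\mu\in[0,1]$. System (4) has a first return map $\mathcal P_\mu$ on a local cross section, and there are embeddings $K_\mu$ of $M$ into this section, jointly $C^r$ in $\mu$ and the point of $M$, such that:*

1. *$\mathcal P_\mu\circ K_\mu=K_\mu\circ g_\mu$, where $(g_\mu)$ is a family of diffeomorphisms that is $\delta$-close to $(f_\mu)$ in $C^r([0,1]\times M,M)$;*
2. *$K_\mu(M)$ attracts a neighborhood in the section exponentially;*
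3. *from one return to the next, the angle stays $\delta$-close to $y_0$.*

*For a rotation, these statements refer to the cylinder.*

The function $h$ does not depend on $\mu$. Only the delay changes.

**Corollary III.1 (Examples).** *Let $a,\tilde a>0$ and $0<\tau<\tau_*$. Each of the following occurs in (2) on the cylinder for a suitable trigonometric polynomial $h$:*

*(i) an attracting invariant torus of any prescribed dimension;*

*(ii) an attracting manifold whose return map is topologically conjugate to any prescribed Anosov diffeomorphism;*

*(iii) infinitely many coexisting stable limit cycles, at some delay in any prescribed neighborhood of $\tau$.*

*If $\tilde a>a$, they also occur with bounded angle.*

*Proof.* Use Proposition II.2 and Theorem III.1. For (i), take the identity of a torus. For (ii), use structural stability. For (iii), take $r=4$ and a family of surface diffeomorphisms that nondegenerately unfolds a quadratic homoclinic tangency of an area-contracting saddle. This property is open, and every such family has a member with infinitely many sinks [16]. ∎

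By Proposition II.1, the condition $\tilde a>a$ is necessary for realizing all families with bounded angle. For instance, (ii) is impossible without it.

**Remark III.1 (Scope).** The theorem makes the potential $V$ small, not the force $V'$. Some such restriction is unavoidable, since a $C^1$-small change of $h_0$ leaves a stable cycle as the only nearby attractor. No claim is made for the unmodified sine, or about the degree of $V$ and the size of $\varepsilon$.

The proof first solves the problem for the variational equation with idealized kicks. It then produces the kicks by bumps in the potential.

### B. The Variational Equation with Kicks

Insert $y=y_0+\varepsilon\eta$, $p=p_0+\varepsilon\psi$ and $\lambda=1+\varepsilon\mu$ into (4) with $h=h_0$. With $q=h_0'(y_0)$, the limit $\varepsilon\to0$ is

$$\dot\eta=\psi-a\eta-\tilde a\eta(t-\tau)+\mu v,\qquad \dot\psi=-q\eta-\mu h_0(y_0).\tag{7}$$

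We denote a solution, and also its state at time $0$, by its first component. For $\mu=0$, $v$ is a solution, and the evolution modulo $v$ contracts exponentially. Consequently, every $T$-periodic inhomogeneity, including prescribed jumps, admits a solution that is $T$-periodic modulo $v$. Let $\eta_*$ be such a solution of (7) for $\mu=1$.

A time $t$ is *regular* if $v(t+i\tau)\ne0$ for all $i\in\mathbb Z$. Only countably many times are not regular. At regular times we define the *reading*

$$\rho(t)=\frac{\eta(t)}{v(t)}-\frac{\eta(t-\tau)}{v(t-\tau)}.$$

It measures the time gained relative to $y_0$ during the last delay interval, and it vanishes for $\eta=v$.

**Lemma III.1 (The Delay Can Be Read).** *The $T$-periodic reading $\rho_*$ of $\eta_*$ is not identically zero.*

*Proof.* Eliminating $\psi$ gives
$$\ddot\eta_*+a\dot\eta_*+\tilde a\dot\eta_*(t-\tau)+q\eta_*=\Lambda:=2\dot v+av+\tilde av(t-\tau).$$
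Suppose $\rho_*\equiv0$. By (6), $\xi=\eta_*/v$ extends to a smooth $\tau$-periodic function, and $u=1-\dot\xi$ solves $v\dot u+\Lambda u=0$. By (6) and periodicity, the zero set of $u$ is open and closed. Since $u$ has mean one, $u>0$.

For an oscillation this forces $\Lambda(t_*)=0$, contrary to (5). For a rotation, the bounded function $v^2u$ has the derivative $-(av+\tilde av(t-\tau))vu\le\text{const}<0$, which is impossible. ∎

We choose the time origin so that $0$ is regular and $\rho_*(-\tau)\ne0$. Then $\Sigma=\{(\phi,\psi)\in X:\phi(0)=0\}$ is a complement of $v$.

**Definition III.1 (Program).** A *kick* is a jump of $\psi$. A *program of length $N$* is a finite list of kicks at regular times $t_j<NT$, of sizes
$$F_j\big(\rho(t_j),\rho(t_j-\tau),\dots,\rho(t_j-m_j\tau)\big),$$
where the $F_j$ are polynomials and $t_j-m_j\tau>2\tau$. It is *memoryless* if all $m_j=0$.

For $x\in\Sigma$, start (7) with these kicks in the state $\mu\eta_*+x$. The state at time $NT$ equals $\mu\eta_*+\Phi(\mu,x)$ modulo $v$, with $\Phi(\mu,x)\in\Sigma$. We call the polynomial map $\Phi$ the *map of the program*.

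Let $G(t,s)$ be the response of $\eta$ to a unit kick at time $s$. It depends continuously on $s$, and $\eta$ is Lipschitz on $[0,NT]$, uniformly for bounded data. Hence $\Phi$ depends continuously on the kick times.

**Lemma III.2 (Programs Realize Polynomial Maps).** *For every $n$ there are bounded linear maps $\ell:\Sigma\to\mathbb R^n$ and $\iota:\mathbb R^n\to\Sigma$ with $\ell\iota=I$ and with the following properties. The values of $\iota$ are Lipschitz states. For every polynomial map $F:\mathbb R^{1+n}\to\mathbb R^n$, there are programs of length $N$ whose maps converge to $\iota F(\mu,\ell x)$ as $N\to\infty$.*

*Proof.* *Coordinates.* Choose distinct regular $t_1,\dots,t_n\in(-\tau,0)$ with $\rho_*(t_j-\tau)\ne0$. Let $b_j\in\Sigma$ be the state of $G(\cdot,t_j)$ at time $0$, modulo $v$.

At $t_j+i\tau$, the lowest discontinuous derivative of $G(\cdot,t_j)$ has order $i+1$ and jumps by $(-\tilde a)^i$. Elsewhere $G(\cdot,t_j)$ is smooth. Its reading therefore has a jump in the third derivative at $t_j+3\tau$, where the other $n-1$ readings are smooth. So the $n$ readings are linearly independent on $(2\tau,3\tau)$.

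Hence there are regular $s_1,\dots,s_n\in(2\tau,3\tau)$ such that $B=(\ell_ib_j)$ is invertible. Here $\ell_ix$ is the reading at $s_i$ of the solution that starts in $x$, with $\mu=0$ and no kicks. Put $\iota z=\sum_j(B^{-1}z)_jb_j$.

*Relays.* Call the class of a time modulo $\tau$ its *track*. A kick can use earlier readings on its own track only, so numbers must be moved between tracks. Fix $d\in(0,\tau)$ with $G(t',t)\ge(t'-t)/2$ whenever $0\le t'-t\le d$.

Let $z$ be a linear combination of earlier readings on the track of $t$, and let $t'-t\in[d/2,d]$. A *relay* is a kick of size $z$ at $t$. By (6), after postponing both times by $0$, $\tau$ or $2\tau$, we have $|v(t'-\tau)|\ge v_0$. Then

$$\frac{v(t')\rho(t')}{G(t',t)}=z+c\mu+O(e).\tag{8}$$

Here $e$ is the size of the state of $\eta-\mu\eta_*$ modulo $v$ just before the kick. The number $c$ does not depend on $(\mu,x)$. Both $c$ and the implied constant are bounded uniformly over all relays.

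*The program.* Fix an integer $n'>2\tau/d$. Any two regular tracks can be joined by $n'$ relays through regular tracks. For each pair $(i,j)$, send $\rho(s_i)=\ell_ix+\mu\rho_*(s_i)$ in this way to the track of $NT+t_j$. Perform the $n^2n'$ relays one after another. Let the gaps between them, and to the ends of $[0,NT]$, tend to infinity with $N$.

By induction and stability, all kicks are bounded and $e=o(1)$ in (8), uniformly for bounded data. Thus the track of $NT+t_j$ receives the numbers $\ell_ix+c_{ij}\mu+o(1)$, with known bounded $c_{ij}$. It also carries
$$\rho(NT+t_j-\tau)=\mu\rho_*(t_j-\tau)+o(1).$$
Linear combinations of its readings therefore give $(\mu,\ell x)+o(1)$. At $NT+t_j$, kick by the $j$-th component of $B^{-1}F$ evaluated at these combinations. The resulting map is $\iota F(\mu,\ell x)+o(1)$, and its degree is bounded. ∎

The next proof uses four linear kicks that displace the solution briefly and then restore it. This is the four-lens paraxial cloak of Choi and Howell [17], with time in place of the optical axis.

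**Lemma III.3 (Removal of Memory).** *The map of any program is a limit of maps of memoryless programs of the same length.*

*Proof.* The $k$-th powers of the linear forms in any nonempty open set span the homogeneous polynomials of degree $k$. We may therefore split each kick into kicks of the form

$$\varphi\Big(\sum_{i=0}^mc_i\rho(t-i\tau)\Big),\qquad(-1)^ic_i>0,\tag{9}$$

with a polynomial $\varphi$ of one variable. After small shifts, all kicks lie on different tracks. By induction on the sum of the memory lengths, it suffices to lower $m\ge1$ by one in a single kick (9).

Put $s=t-m\tau$. For $\alpha>0$ let $\alpha'=-2\alpha/(2+3\alpha)$. The number $(\alpha+\alpha')/2=3\alpha^2/(4+6\alpha)$ takes every positive value, so we can arrange
$$(\alpha+\alpha')/2=-c_m/c_{m-1}.$$
Delete the term $i=m$ from (9). Add memoryless kicks of size $g_iv(s_i)\rho(s_i)/d$ at $s_i=s+(i-\frac32)d$, $i=0,\dots,3$, where
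$$(g_0,g_1,g_2,g_3)=(\alpha,3\alpha',3\alpha,\alpha').$$
Let $d\to0$ through values for which the $s_i$ are regular. For small $d$ they lie on new tracks.

Let $\eta^0,\rho^0$ belong to the old program. On $[s_0,s_3]$ write $\eta-\eta^0=e^{-a(\cdot-s)/2}z$ and $u=e^{a(\cdot-s)/2}v\rho^0$. Then $\ddot z+(q-a^2/4)z=0$ between the kicks, and $d\,\dot z$ jumps by $g_i(z+u)(s_i)$ at $s_i$. Since $s>2\tau$ and no old kick occurs at $s$ or $s-\tau$, the function $u$ has a Lipschitz derivative near $s$, uniformly for bounded data.

First let $u$ be affine, with values $u_i$ at $s_i$, and omit the term $q-a^2/4$. Using $3\alpha\alpha'+2\alpha+2\alpha'=0$, the four jumps are
$$\alpha u_0,\qquad\alpha'u_3-2\alpha u_0,\qquad\alpha u_0-2\alpha'u_3,\qquad\alpha'u_3 .$$
Thus $z$ takes the values $0,\alpha u_0,\alpha'u_3,0$ and leaves with slope zero. In the time scale $d$, the true problem differs from this one by $O(d^2)$. Hence
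$$z(s_3)=O(d^2),\qquad\dot z(s_3^+)=O(d),\qquad z(s)=\tfrac{\alpha+\alpha'}2v(s)\rho^0(s)+O(d).$$

At $s_3^+$, the two solutions therefore differ by $O(d)$ in $\eta$, in $\psi$ and in the $L^1$ norm of the history. Apply Gronwall's inequality successively between the remaining kicks. Every reading they use changes by $O(d)$, except $\rho(s+\tau)$. This one changes by
$$-z(s)/v(s)+O(d)=(c_m/c_{m-1})\rho^0(s)+O(d).$$
It is used only in (9), where it restores the deleted term. Since $s<NT-\tau$, the final states differ by $O(d)$. The degree stays bounded as $d\to0$. ∎

A potential acts in the same way on every turn of the cycle, whereas a program does not. Moreover, an oscillation passes each angle twice. The next definition and lemma address both points.

**Definition III.2 (Separated Phases).** For regular phases $t_1,\dots,t_m\in\mathbb R/T\mathbb Z$, call the angles $y_0(t_j)$ and $y_0(t_j-\tau)$ modulo $2\pi$ *sites*. A *crossing* is a time at which $y_0$ is at a site. The phases are *separated* if:

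- the $2m$ sites are distinct;
- $v\ne0$ at all crossings, and $0,-\tau$ are not crossings;
- $c$ and $c-\tau$ are both crossings only if $c\equiv t_j$ for some $j$.

*All but finitely many regular phases $t$ can be added to a separated set.* For a rotation this follows from $2\tau\notin T\mathbb Z$. For an oscillation, let $J$ be the orientation-reversing analytic involution of $\mathbb R/T\mathbb Z$ with $y_0\circ J=y_0$. The new crossings are $t$, $t-\tau$, $J(t)$ and $J(t-\tau)$. Each is a bijective function of $t$, so conflicts with fixed times exclude finitely many $t$.

It remains to consider differences of two new crossings. That of $t$ and $t-\tau$ causes no conflict, since $2\tau\notin T\mathbb Z$. Differences involving exactly one $J$ have degree $\pm2$. The difference $J(t)-J(t-\tau)$ has mean $-\tau$. If it were constant, then $J(t_*-\tau)=t_*+\tau$, contrary to (5). These analytic differences are thus nonconstant and take each value finitely often.

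**Lemma III.4 (Counting the Turns).** *Consider a memoryless program with separated kick times, $N\ge2$ and $NT>2\tau$, and a bounded set $\mathcal B$ of data $(\mu,x)$. There are separated phases $t_j$, smooth functions $\varphi_j$ and an $NT$-periodic function $\eta_c$ with the following property. If $\eta$ is a solution of the program with data in $\mathcal B$, then $\eta_c+\eta$ solves (7) on $(0,NT)$ with the kick $\varphi_j(\rho(t))$ at every $t\equiv t_j\pmod T$.*

*The readings of $\eta_c$ at $0,T,\dots,(N-1)T$ can be made arbitrarily far apart.*

*Proof.* Let $\gamma=2\pi/(NT)$ and $\zeta=e^{i\gamma T}$. The function $e^{i\gamma t}$ solves (7) with $\mu=0$ and a continuous forcing of $\dot\psi$ that is multiplied by $\zeta$ in each period. Replace this forcing by a Riemann sum of constant kicks, at phases that are separated together with those of the program.

Since $\zeta$ is not a multiplier, there is a unique solution with $\tilde\eta(t+T)=\zeta\tilde\eta(t)$. By variation of constants, it tends uniformly to $e^{i\gamma t}$ as the mesh shrinks. As $0<\gamma\tau<\pi$, the numbers $\tilde\eta(t)$ and $\tilde\eta(t-\tau)$ are linearly independent over $\mathbb R$ for a fine mesh. So the reading $\tilde\rho$ never vanishes.

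Put $\eta_c=\operatorname{Re}(\Gamma\tilde\eta)$. For $\Gamma\in\mathbb C$ outside finitely many lines, the $N$ numbers $\operatorname{Re}(\Gamma\zeta^k\tilde\rho(t))$ are distinct, for $t=0$ and for each phase $t=t_j$. For large $|\Gamma|$, the readings of $\eta_c+\eta$ at $t_j$ in different turns lie in disjoint compact intervals. On each interval, define $\varphi_j$ as the constant kick of $\eta_c$ in that turn plus the translated kick function of the program, if there is one. Extend $\varphi_j$ smoothly. ∎

### C. Kicks Generated by the Potential

Assign a bump $U_b\in C_c^\infty(\mathbb R)$ to each site $y_b$ and put
$$V_\varepsilon(y)=\sum_bU_b\big((y-y_b)/\varepsilon\big),$$
extended $2\pi$-periodically. Assume $\max|U_b|<v(c)^2/2$ for each crossing $c$ of $y_b$.

Define $W_c$ by requiring that $Y=v(c)s+W_c(s)$ solves $Y''=-U_b'(Y)$ and that $W_c(s)=0$ for $s\ll0$. The velocity pulse $W_c'$ has compact support.

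The *limit system* is (7) with the following jumps at each crossing:

$$\Delta\eta=W_c(\infty),\qquad\Delta\psi=\kappa_c+R_c(\rho(c^-)),\tag{10}$$

$$\kappa_c=\frac{\dot v(c)W_c(\infty)-a\int W_c'^2}{v(c)},\qquad R_c(u)=-\frac{\tilde a}{v(c)}\int W_c'(s+u)W_{c-\tau}'(s)\,ds .$$

The term $R_c$ is omitted unless $c-\tau$ is a crossing, that is, unless $c\equiv t_j$ for some $j$.

**Lemma III.5 (Choice of Bumps).** *Let $F$ be a polynomial map and $\mathcal B$ a bounded set of data. There are an arbitrarily large $N$, separated phases, bumps with arbitrarily small $\max|U_b|$, and states $\eta^\mu$ as follows. The states are affine in $\mu$, Lipschitz apart from the jumps $W_c(\infty)$, and satisfy $\eta^\mu(0)=0$. In time $NT$ the limit system maps*
$$\eta^\mu+x\ \longmapsto\ \eta^\mu+\Phi_0(\mu,x)\quad\text{modulo }v,$$
*where $\Phi_0$ has values in $\Sigma$ and is arbitrarily $C^{r+1}$-close to $\iota F(\mu,\ell x)$ on $\mathcal B$.*

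*Proof.* Apply Lemmas III.2 and III.3, shift the kick times slightly to separate them, and apply Lemma III.4.

Each pulse $W'\in C_c^\infty$ with $|W'|<|\nu|$ comes from a bump passed at speed $\nu$, namely
$$U(\nu s+W(s))=\tfrac12\big(\nu^2-(\nu+W'(s))^2\big).$$
Since the sites are distinct, small pulses at $t_j$ and $t_j-\tau$ can be prescribed independently.

Approximate $-v(t_j)\varphi_j/\tilde a$ in $C^{r+1}$ by a trigonometric polynomial $Q$ of large period, on an interval containing all relevant readings in its interior. Let $Q_0$ be the Dirichlet kernel of the same period and degree. The mean of $Q(s+u)Q_0(s)$ over $s$ is $Q(u)$. Fix $\beta\in C_c^\infty$ with $\int\beta^2=1$ and set
$$W'_{t_j}(s)=L^{-1/2}\beta(s/L)Q(s),\qquad W'_{t_j-\tau}(s)=L^{-1/2}\beta(s/L)Q_0(s).$$
As $L\to\infty$, the correlation integral converges to $Q$ with all derivatives, and the bumps tend to zero uniformly. Thus $R_{t_j}$ approximates $\varphi_j$.

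It remains to remove the constant jumps $W_c(\infty)$ and $\kappa_c$. Let $\bar\eta$ solve (7) with $\mu=0$ and only these jumps, and be $T$-periodic modulo $v$. Let $\bar\rho_j$ be its reading at $t_j^-$. Translating the bump at $y_0(t_j)$ translates its pulses and leaves all constant jumps unchanged. We use this to replace $R_{t_j}$ by $R_{t_j}(\cdot-\bar\rho_j)$.

Then $\eta-\bar\eta$ obeys the system of Lemma III.4, with each $\varphi_j$ replaced by its approximation. There are finitely many kicks, so the resulting map depends continuously on these functions in $C^{r+1}$. Take $\eta^\mu=\bar\eta+\eta_c+\mu\eta_*$, normalized by a multiple of $v$. ∎

The true solutions contain pulses of width $O(\varepsilon)$. To control them, for $x=(\phi,\psi)\in\Sigma$ we use the norm
$$\|x\|_\varepsilon=\|x\|+\varepsilon^{-1/2}\max_{|\theta-\theta'|\le\varepsilon}|\phi(\theta)-\phi(\theta')| .$$
For fixed $\varepsilon$ it is equivalent to $\|\cdot\|$.

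**Proposition III.1 (Singular Limit).** *Fix the objects of Lemma III.5, with $NT>(2r+5)\tau$, and fix $C>0$. Consider (4) with $h=h_0+V_\varepsilon'$ and $\lambda=1+\varepsilon\mu$. For small $\varepsilon$, the hyperplane $\{y(0)=y_0(0)\}$ has local coordinates $x\in\Sigma$, smooth in $\mu$, in which the return map $\Phi_\varepsilon$ after $N$ turns satisfies*
$$\Phi_\varepsilon-\Phi_0\to0\quad\text{in }C^{r+1}\big(\{|\mu|\le C,\ \|x\|_\varepsilon\le C\}\big)\quad\text{as }\varepsilon\to0 .$$
*Here $\|\cdot\|_\varepsilon$ is used in both domain and range.*

The proof is given in the Appendix.

### D. The Attracting Manifold

*Proof of Theorem III.1.* Embed $M$ in some $\mathbb R^n$. Let $\mathcal U$ be a small tubular neighborhood and $\varrho:\mathcal U\to M$ the nearest point projection. With $\ell,\iota$ from Lemma III.2, put $\Pi=\varrho\circ\ell$ and
$$\mathcal N=\{x\in\Sigma:\ \ell x\in\mathcal U,\ \|x-\iota\Pi x\|_\varepsilon<1\}.$$
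The fibers of $\Pi$ in $\mathcal N$ are convex. The set $\mathcal N$ and the maps $\ell,\iota$ are bounded with respect to $\|\cdot\|_\varepsilon$, uniformly for $\varepsilon\le1$.

*Approximation.* Let $e>0$. Approximate $f_\mu\circ\varrho$ in $C^{r+1}$ by a polynomial map $F$, and apply Lemma III.5 with $\max|U_b|<\delta/2$. The maps $\Phi_0$ and $\iota f_\mu\Pi$ and their derivatives are bounded as maps into Lipschitz states. Passing to $\|\cdot\|_\varepsilon$ therefore adds only $O(\sqrt\varepsilon)$ to their distance. By Proposition III.1, for small $\varepsilon$ the return map has the form

$$\mathcal P_\mu=\iota f_\mu\Pi+E_\mu,\qquad\|E\|_{C^{r+1}([0,1]\times\mathcal N)}<e.\tag{11}$$

Fix $\varepsilon$ and replace $V_\varepsilon$ by a Fourier partial sum $V$. These sums converge in $C^\infty$. By Gronwall's inequality for (4) and its variational equations, (11) persists for a sum of high order. For small $e$, $\mathcal P_\mu$ maps $\mathcal N$ into itself.

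Between returns, $y-y_0=O(\varepsilon)$, which gives statement 3. An earlier return to $\mathcal N$ could occur only near a time $kT$ with $0<k<N$. It is excluded by choosing the gaps in the last assertion of Lemma III.4 large compared with the readings of the program on $\mathcal B$. So $\mathcal P_\mu$ is a first return map.

*Graph transform.* We follow the standard method [18]. All constants in this step are independent of $e$, $\varepsilon$ and the bumps.

Consider families $K_\mu:M\to\mathcal N$ with $\Pi K_\mu=\mathrm{id}$ and $\|K-\iota\|_{C^{r+1}([0,1]\times M)}\le1$. By (11), $\mathcal P_\mu K_\mu=\iota f_\mu+O(e)$ in $C^{r+1}$. Hence $g_\mu=\Pi\mathcal P_\mu K_\mu$ is a family of diffeomorphisms $O(e)$-close to $f_\mu$. The transform
$$(\mathcal TK)_\mu=\mathcal P_\mu K_\mu g_\mu^{-1}=\iota+O(e)$$
belongs to the same class.

For $x\in\mathcal N$, the point $x'=K_\mu\Pi x$ lies in the fiber of $x$. Thus $\|\mathcal P_\mu x-\mathcal P_\mu x'\|_\varepsilon\le e\|x-x'\|_\varepsilon$. Since $\mathcal P_\mu x'$ lies in the image of $(\mathcal TK)_\mu$,

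$$\|\mathcal P_\mu x-(\mathcal TK)_\mu\Pi\mathcal P_\mu x\|_\varepsilon\le C'e\,\|x-K_\mu\Pi x\|_\varepsilon .\tag{12}$$

Taking $x$ in the image of a second family shows that $\mathcal T$ is a contraction in $C^0$ for small $e$. The iterates $\mathcal T^k\iota$ are bounded in $C^{r+1}$, so they converge in $C^r$ to a fixed point $K$. This gives statement 1, and (12) gives statement 2. ∎

## IV. Conclusions

For periodic analytic nonlinearities and $\tau<\tau_*$, the structure of (2) excludes no $C^r$-robust one-parameter bifurcation scenario of diffeomorphisms of a closed manifold. Each occurs on an attracting invariant manifold on the cylinder, with the delay as parameter. With bounded angle the same holds if $\tilde a>a$ and fails if $\tilde a\le a$. This is also the threshold for stability switching of the equilibrium.

For $\tau\ge\tau_*$, the theorem applies wherever an admissible cycle exists, but we have not shown that one always does. It also remains open which scenarios occur for the unmodified sine.

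## V. Appendix

*Proof of Proposition III.1.* We work with $C+1$ in place of $C$ and write $y=y_0+\varepsilon\eta$, $p=p_0+\varepsilon\psi$.

The solutions of the limit system with these data are bounded on $[-\tau,NT]$, independently of $\varepsilon$. Fix $S$ large in terms of this bound, the speeds $|v(c)|$ and $|v(0)|$, and the supports of the bumps and pulses. Call $[c-\varepsilon S,c+\varepsilon S]$ the *window* of the crossing $c$. For small $\varepsilon$ the windows are disjoint and avoid $0$ and $-\tau$. Implied constants may depend on everything except $\varepsilon$ and the data.

*Step 1: Coordinates.* For a history $\eta$ with the jumps $W_c(\infty)$, put
$$(\mathcal D\eta)(\theta)=\eta(\theta)+\sum_{c\in(-\tau,0)}\Big[W_c\Big(\frac{\theta-c}\varepsilon+\frac{\eta(c-\varepsilon S)}{v(c)}\Big)-W_c(\infty)\mathbf 1_{\theta\ge c}\Big],$$
and leave $\psi$ unchanged. The result is continuous. By the choice of $S$, each bracket is supported in the interior of its window. Hence $\mathcal D$ preserves the values $\eta(c-\varepsilon S)$ and is inverted by subtracting the same brackets. Both directions have uniformly bounded derivatives in $\|\cdot\|$.

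The point with coordinate $x$ is the state of $y_0$ plus $\varepsilon\mathcal D(\eta^\mu+x)$.

*Step 2: One window.* Let $c>0$ be a crossing with bump $U$ and speed $\nu=v(c)$. For $t=c+\varepsilon s$ put
$$Y=\frac{y(t)-y_0(c)}\varepsilon,\qquad Z=\frac{y(t-\tau)-y_0(c-\tau)}\varepsilon,\qquad P=p(t)-ay_0(c)-\tilde ay_0(c-\tau).$$
Then (4) becomes

$$Y'=\lambda\big(P-\varepsilon(aY+\tilde aZ)\big),\qquad P'=-\lambda\big(U'(Y)+\varepsilon h_0(y)\big),\tag{13}$$

and consequently

$$\big(\tfrac12P^2+U(Y)\big)'=-\varepsilon\lambda\big[Ph_0(y)+U'(Y)(aY+\tilde aZ)\big].\tag{14}$$

The variables are related by $Y=\nu s+\eta+O(\varepsilon)$ and $P=\nu+\varepsilon\big(\psi-h_0(y_0(c))s\big)+O(\varepsilon^2)$.

System (13) is a regular perturbation on $[-S,S]$, with the parameter $Z\in C[-S,S]$. Put $\xi_c=\eta(c-\varepsilon S)/v(c)$. For bounded $Z$ and bounded entry values of $\eta,\psi$,

$$\eta(c+\varepsilon s)=\eta(c-\varepsilon S)+W_c(s+\xi_c)+O(\varepsilon).\tag{15}$$

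At both ends of the window $U(Y)=0$. Integrate (14), using $-U'(Y)=W_c''(s+\xi_c)+O(\varepsilon)$. The increment of $\psi$ satisfies
$$\nu\,\Delta\psi=-h_0(y_0(c))W_c(\infty)-a\int W_c'(\nu+W_c')+\tilde a\int W_c''(s+\xi_c)Z(s)\,ds+O(\varepsilon).$$
Suppose that

$$Z(s)=\text{const}+v(c-\tau)s+W_{c-\tau}(s+\xi_{c-\tau})+O(\sqrt\varepsilon),\tag{16}$$

where the pulse is omitted if $c-\tau$ is not a crossing. Integrate the explicit terms by parts and use $h_0(y_0)+av+\tilde av(t-\tau)=-\dot v$. This gives
$$\Delta\psi=\kappa_c+R_c(\xi_c-\xi_{c-\tau})+O(\sqrt\varepsilon),$$
in agreement with (10).

*Step 3: Values of the return map.* Outside the windows, the choice of $S$ keeps $y$ off the bumps. There $(\eta,\psi)$ solves (7) up to $O(\varepsilon)$, and $\eta$ is uniformly Lipschitz. Earlier windows contribute $O(\varepsilon)$ to the integral of the delayed term.

Assumption (16) holds on the initial history by Step 1 and $\|x\|_\varepsilon\le C+1$. At later times it follows from (15) and the Lipschitz bound. Induction over the finitely many windows, with Gronwall's inequality between them, shows that the solution is $O(\sqrt\varepsilon)$-close to that of the limit system outside the windows.

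The return is transversal and occurs at $NT+\varepsilon\sigma$, with $\sigma=-\eta(NT)/v(0)+O(\varepsilon)$. The new scaled history is
$$\eta(NT+\varepsilon\sigma+\theta)+\sigma v(\theta)+O(\varepsilon).$$
The time shift adds $\sigma$ to the argument of each pulse and $\sigma+O(\varepsilon)$ to each $\xi_c$. So (15) remains valid, and $\mathcal D^{-1}$ removes the pulses up to $O(\varepsilon)$.

It follows that $\|\Phi_\varepsilon-\Phi_0\|=O(\sqrt\varepsilon)$, and that both histories vary by $O(\varepsilon)$ on intervals of length $\varepsilon$. Therefore

$$\|\Phi_\varepsilon-\Phi_0\|_\varepsilon=O(\sqrt\varepsilon).\tag{17}$$

*Step 4: Derivatives.* Let $k=2r+3$. We claim that the derivatives of $\Phi_\varepsilon$ up to order $k$ are bounded in $\|\cdot\|$, uniformly in $\varepsilon$.

Between the windows, the equations for $(\eta,\psi)$ have uniformly smooth right-hand sides. In a window, the same holds for $(\eta,\varepsilon\psi)$ by (13). The exit value of $\psi$ is uniformly smooth as well, since (14) gives
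$$\frac{P(S)-P(-S)}\varepsilon=-\frac{2\lambda}{P(S)+P(-S)}\int_{-S}^S\big[Ph_0(y)+U'(Y)(aY+\tilde aZ)\big]ds$$
with a denominator close to $2\nu$. Thus $(\eta,\varepsilon\psi)$, and $\psi$ outside the windows, have uniformly bounded derivatives with respect to $(\mu,x)$.

Differentiation in $\sigma$ acts as $\partial=\varepsilon\,d/dt$. By (4), $\partial\eta$ and $\partial(\varepsilon\psi)$ are uniformly smooth functions of $t/\varepsilon$, $\mu$, $\eta$, $\varepsilon\psi$ and $\eta(t-\tau)$. Near $t=NT$, where there is no window, the same holds for $\partial\psi$. Since $NT>(k+2)\tau$, these identities can be iterated $k$ times on the final history. This bounds all mixed derivatives up to order $k$.

The equation for $\sigma$ has the $\sigma$-derivative $v(0)+O(\varepsilon)$. The implicit function theorem and Step 1 prove the claim.

*Step 5: Interpolation.* By Step 4, the $k$-th derivative of $\Phi_\varepsilon-\Phi_0$ is $O(\varepsilon^{-1/2})$ with respect to $\|\cdot\|_\varepsilon$. By (17) and (3), its $j$-th derivative is $O(\varepsilon^{1/2-j/k})$ on the smaller domain. This tends to zero for $j\le r+1$. ∎
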